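# A Direct Proof of Exact Recovery for Tree-Structured Covariance Decomposition

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Saunderson, Chandrasekaran, Parrilo and Willsky proposed a semidefinite program that recovers a scalar multiscale autoregressive (MAR) process from its leaf covariance when the coefficients at each vertex are balanced. We give a short, self-contained proof of their theorem that uses no dual certificates. Partial sums over scales reduce the theorem to a trace inequality, and one test vector proves that inequality together with its equality case. We also show that balance must be measured after normalizing the latent variables. Without this normalization the printed statement has a counterexample. With it, the condition is necessary as well as sufficient.**

## I. Introduction

A multiscale autoregressive (MAR) process is a Gaussian state space model that evolves from the root of a tree to its leaves. The covariance of the leaf variables is a sum of block diagonal positive semidefinite matrices, one for each scale. Saunderson, Chandrasekaran, Parrilo and Willsky [1] proposed finding these summands with a semidefinite program (SDP) that minimizes a weighted sum of traces. Their main result [1, Thm. 2] says that the SDP succeeds if the states are scalar and no coefficient exceeds, in magnitude, the sum of the magnitudes of its siblings' coefficients.

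The argument outlined in [1] has four parts. Optimality conditions reduce recovery to finding a dual certificate. A theorem of Delorme and Poljak [2] on correlation matrices supplies a local certificate at each vertex. These are combined into a global certificate, which must be checked at every scale. Uniqueness of the optimum is a separate assertion. The proofs of the last two parts are omitted in [1].

In this paper we replace all four parts with two observations:

1) the error in the sum of the first few terms of any feasible decomposition is block diagonal at the next finer scale, and
2) balance forces this error to have positive trace unless it is zero.

Summation by parts then gives optimality and uniqueness at once. We need only the spectral theorem and basic properties of positive semidefinite matrices.

The statement needs one correction. Rescaling a latent variable changes the coefficients but not the SDP, and [1] does not fix a scaling. Read for arbitrary scalings, [1, Thm. 2] is false. Our main result, Thm. 1, is that theorem with the coefficients of each family of siblings normalized to have unit Euclidean norm. No generality is lost: by Prop. 1, it covers every scalar process for which the conclusion of [1, Thm. 2] is true.

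When the tree is a star, the SDP is a form of minimum trace factor analysis. For that problem the balance condition goes back to Ledermann [3], and uniqueness was proved by Della Riccia and Shapiro [4]. Saunderson et al. [5] give an account of both results and extend the analysis to block diagonal matrices. The statement of our Lem. 1 is in substance known from these works. Its first step, a blockwise rotation that reduces to the diagonal case, comes from [5, Sec. 5], and a related trace criterion is derived by duality in [5, Lem. 3.2]. Our contribution is the reduction by partial sums, combined with a direct proof of the lemma. Ong and Lustig [6] study a related multiscale decomposition by extending the theory of sparse and low-rank decompositions.

To our recollection, Saunderson's thesis [7] also treats the tree problem by combining local certificates. We have not consulted the full texts of [3], [4] or [7], so we claim no priority for the normalization or for the test vector in the diagonal case.

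Sec. II fixes notation, and Secs. III and IV describe the decomposition and the SDP. The proof is in Sec. V-A. Sec. V-B proves the converse and Sec. VI gives the counterexample. Neither is needed for Thm. 1.

## II. Preliminaries

### A. Trees

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a tree with root $r$, and let $\mathcal V_s$ be the set of vertices at distance $s$ from $r$. As in [1], all leaves lie at one scale $t\ge1$. We write $\mathcal Pv$ for the parent of $v$, $\mathcal Cv$ for its set of children, and $\mathcal D_v$ for the set of leaves at or below $v$.

For each $s$, the sets $\mathcal D_v$ with $v\in\mathcal V_s$ partition the leaves. For a symmetric matrix $X$ indexed by the leaves, let $X[v]$ be its principal submatrix on $\mathcal D_v$. Let $\mathcal B_t^s(X)$ be the matrix that keeps the blocks $X[v]$, $v\in\mathcal V_s$, and is zero elsewhere. We call $X$ *$s$-block diagonal* if $\mathcal B_t^s(X)=X$. The partitions become finer as $s$ grows, so such a matrix is also $j$-block diagonal for $j\le s$. The map $\mathcal B_t^s$ preserves traces and positive semidefiniteness.

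### B. Multiscale Autoregressive Models

*1) Definition and notation:* A scalar MAR process is given by $x_r=w_r$ and
$$x_v=A_vx_{\mathcal Pv}+w_v\qquad(v\ne r),$$
where the $w_v\sim\mathcal N(0,Q_v)$ are independent. The full rank assumptions of [1] say that $A_v\neq0$ and $Q_v>0$.

Define $a_v\in\mathbb R^{\mathcal V_t}$ to be the coordinate vector of $v$ if $v$ is a leaf, and otherwise
$$a_v=\sum_{u\in\mathcal Cv}A_ua_u. \tag{1}$$
The vector of leaf variables is then $\sum_v w_va_v$. The support of $a_v$ is $\mathcal D_v$, and when working inside that block we omit the other coordinates.

*2) Normalization:* Write $\|\cdot\|$ for the Euclidean norm. Replacing each $x_v$ by $\|a_v\|x_v$ changes neither the leaf variables nor the matrices $Q_va_va_v^T$. The coefficients become
$$\bar A_u=A_u\|a_u\|/\|a_{\mathcal Pu}\|, \tag{2}$$
and (1) gives $\sum_{u\in\mathcal Cv}\bar A_u^2=1$ at each non-leaf vertex. We call a parametrization with this property *normalized*. Thus every process can be normalized, and then $\|a_v\|=1$ for all $v$.

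## III. Covariance Decompositions

By independence of the $w_v$, the leaf covariance is
$$\Sigma_t=L_0^\star+\cdots+L_t^\star,\qquad L_s^\star=\sum_{v\in\mathcal V_s}Q_va_va_v^T. \tag{3}$$
We record three properties of this decomposition.

**P1** *Block Diagonal Terms:* Each $L_s^\star$ is positive semidefinite and $s$-block diagonal.

**P2** *Rank-One Partial Sums:* For each $v\in\mathcal V_s$ there is $\sigma_v>0$ such that
$$(L_0^\star+\cdots+L_s^\star)[v]=\sigma_v^2a_va_v^T.$$
Indeed, only $v$ and its ancestors contribute to this block. By (1), the vector of each ancestor restricts on $\mathcal D_v$ to a multiple of $a_v$.

**P3** *Nested Column Spaces:* The column space of $L_s^\star$ is spanned by the $a_v$ with $v\in\mathcal V_s$. By (1), it lies in that of $L_{s+1}^\star$ for $s<t$.

## IV. SDP Formulation for Covariance Decomposition

Fix $M>0$ and, as in the analysis of [1], weights $\lambda_0>\lambda_1>\cdots>\lambda_t\ge0$. The exact decomposition SDP [1, (6)] is
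$$
\begin{aligned}
\min\quad&\sum_{s=0}^t\lambda_s\operatorname{tr}(L_s)\\
\text{s.t.}\quad&\Sigma_t=\sum_{s=0}^t\mathcal B_t^s(L_s),\qquad L_0\succeq0,\qquad L_t\succeq0,\\
&ML_s\succeq L_{s-1}\quad(1\le s\le t-1).
\end{aligned}\tag{4}
$$
The constraints force every $L_s$ to be positive semidefinite. By P1 and P3, the point $L^\star=(L_0^\star,\dots,L_t^\star)$ is feasible for all sufficiently large $M$.

*Definition 1:* The SDP (4) *correctly decomposes* $\Sigma_t$ if $L^\star$ is optimal and every optimal point satisfies $\mathcal B_t^s(L_s)=L_s^\star$ for all $s$.

The entries discarded by $\mathcal B_t^s$ appear in neither the objective nor the decomposition. If they are constrained to be zero, Def. 1 says that $L^\star$ is the unique optimum. All our arguments apply with or without that constraint.

## V. Analysis and Discussion of the SDP

### A. Recovery of Balanced Processes

*Definition 2:* A vector $c$ is *balanced* if $|c_i|\le\sum_{j\ne i}|c_j|$ for every $i$.

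*Lemma 1:* Partition $c\in\mathbb R^n$ into subvectors $c_I$, and suppose their norms form a balanced vector. Let $E$ be symmetric and block diagonal for the same partition, with $P:=cc^T+E\succeq0$. Then either $E=0$ or $\operatorname{tr}(E)>0$.

*Proof:* An orthogonal change of basis within each block preserves the hypotheses and the conclusion, so we may assume $E=\operatorname{diag}(e_1,\dots,e_n)$. The vector $c$ is itself balanced, because for $i$ in block $I$,
$$|c_i|\le\|c_I\|\le\sum_{J\ne I}\|c_J\|\le\sum_{j\ne i}|c_j|.$$

If no $e_i$ is negative, we are done. Otherwise, say $e_1<0$. Since $P_{11}=c_1^2+e_1\ge0$, we have $c_1\ne0$. Define $z$ by
$$z_1=-\frac1{c_1}\sum_{j\ge2}|c_j|,\qquad z_j=\operatorname{sign}(c_j)\quad(j\ge2),$$
where $\operatorname{sign}(0)=1$. Then $c^Tz=0$, and $z_1^2\ge1$ by balance. Hence $Pz=Ez$, which is nonzero because its first entry is $e_1z_1$. Since $P\succeq0$, it follows that
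$$0<z^TPz=e_1z_1^2+\sum_{j\ge2}e_j\le\operatorname{tr}(E).\qquad\blacksquare$$

We now apply the lemma once at each non-leaf vertex. For a normalized parametrization, condition (5) below reads $|A_u|\le\sum_{w\in\mathcal Cv\setminus\{u\}}|A_w|$, which is the hypothesis of [1, Thm. 2].

*Theorem 1:* Suppose that for every non-leaf vertex $v$ and every $u\in\mathcal Cv$,
$$|A_u|\,\|a_u\|\le\sum_{w\in\mathcal Cv\setminus\{u\}}|A_w|\,\|a_w\|. \tag{5}$$
Then the SDP (4) correctly decomposes $\Sigma_t$ for every $M$ for which $L^\star$ is feasible.

*Proof:* Let $(L_0,\dots,L_t)$ be feasible and put $X_s=\mathcal B_t^s(L_s)\succeq0$. The $X_j$ and the $L_j^\star$ both sum to $\Sigma_t$, so
$$E_s:=\sum_{j\le s}(X_j-L_j^\star)=\sum_{j>s}(L_j^\star-X_j).$$
In particular, $E_{-1}=E_t=0$.

Let $0\le s<t$ and $v\in\mathcal V_s$. The first expression for $E_s$, together with P2, gives
$$\sigma_v^2a_va_v^T+E_s[v]=(X_0+\cdots+X_s)[v]\succeq0.$$
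The second expression shows that $E_s$ is $(s+1)$-block diagonal. So $E_s[v]$ is block diagonal for the partition of $\mathcal D_v$ into the sets $\mathcal D_u$, $u\in\mathcal Cv$. By (1), the corresponding subvectors of $\sigma_va_v$ have norms $\sigma_v|A_u|\|a_u\|$, and these are balanced by (5).

By Lem. 1, each $E_s[v]$ is zero or has positive trace. The same is therefore true of their direct sum $E_s$. Summation by parts now gives
$$
\sum_{s=0}^t\lambda_s\operatorname{tr}(L_s-L_s^\star)
=\sum_{s=0}^t\lambda_s\operatorname{tr}(E_s-E_{s-1})
=\sum_{s=0}^{t-1}(\lambda_s-\lambda_{s+1})\operatorname{tr}(E_s)\ \ge\ 0. \tag{6}
$$
Thus $L^\star$ is optimal. Equality forces every $E_s$ to vanish, and then $X_s=L_s^\star$ for all $s$. $\blacksquare$

*Remark:* Equality is allowed in (5), so vertices with two equally weighted children need no special treatment. If the weights $\lambda_s$ are only nonincreasing, (6) still shows that $L^\star$ is optimal. The constraints involving $M$ were used only to obtain $L_s\succeq0$, so the theorem also holds when they are replaced by that weaker requirement.

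### B. Discussion of the Balance Condition

The following converse shows that (5) cannot be weakened.

*Proposition 1:* Suppose (5) fails and $L^\star$ is feasible for $M=M_0$. Then $L^\star$ is not optimal for any $M>M_0$.

*Proof:* Let (5) fail at $v\in\mathcal V_s$. List the vectors $A_ua_u$, $u\in\mathcal Cv$, as $b_1,\dots,b_m$, with $\|b_1\|>S:=\sum_{i\ge2}\|b_i\|$. Choose $\varepsilon>0$ with $S(S+\varepsilon)<\|b_1\|^2$, and set
$$E=\sum_{i\ge2}\frac{b_ib_i^T}{\|b_i\|}-\frac{b_1b_1^T}{S+\varepsilon}.$$
This matrix is $(s+1)$-block diagonal and has negative trace. Since $b_1=a_v-\sum_{i\ge2}b_i$, the Cauchy–Schwarz inequality gives, for every $z$,
$$(b_1^Tz)^2\le(\varepsilon+S)\Big(\frac{(a_v^Tz)^2}{\varepsilon}+\sum_{i\ge2}\frac{(b_i^Tz)^2}{\|b_i\|}\Big).$$
Equivalently, $E\succeq-a_va_v^T/\varepsilon$. By P3, the column space of $E$ also lies in that of $L_j^\star$ for every $j>s$. Hence there is $C>0$ with
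$$E\succeq-CL_s^\star,\qquad \pm E\succeq-CL_j^\star\quad(j>s). \tag{7}$$

For $\eta>0$, perturb $L^\star$ by adding $\eta E$ to $L_s^\star$ and subtracting it from $L_{s+1}^\star$. This preserves the block structure and the equality constraint. It changes the objective by $\eta(\lambda_s-\lambda_{s+1})\operatorname{tr}(E)<0$.

The remaining constraints have the form $G_j\succeq0$, where $G_0=L_0$, $G_t=L_t$, and $G_j=ML_j-L_{j-1}$ otherwise. At $L^\star$ we have $G_j\succeq\kappa L_j^\star$, with $\kappa=\min\{1,M-M_0\}>0$. The perturbation adds $\eta\mu_jE$ to $G_j$, where $\mu_j=0$ for $j<s$, $\mu_s>0$, and all $|\mu_j|\le M+1$. By (7), the perturbed matrices satisfy
$$G_j\succeq\big(\kappa-\eta(M+1)C\big)L_j^\star\succeq0$$
for small $\eta$. So the perturbed point is feasible and has smaller cost. $\blacksquare$

## VI. Example

We show that the factors $\|a_u\|$ in (5) cannot be dropped for an unnormalized process. Let the root have children $u_1,u_2,u_3$, each with three leaf children. Take every $Q_v=1$. Put $A_v=3$ at the three leaves below $u_1$, and $A_v=1$ at all other non-root vertices. Siblings have equal coefficients, so the hypothesis printed in [1, Thm. 2] holds strictly.

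Let $B=[\,a_{u_1}\ a_{u_2}\ a_{u_3}\,]$, and let $J$ be the $3\times3$ all-ones matrix. Then
$$B^TB=\operatorname{diag}(27,3,3),\qquad L^\star=(BJB^T,\ BB^T,\ I).$$
With $\Delta=\operatorname{diag}(-\tfrac15,\tfrac12,\tfrac12)$, consider
$$L=\big(B(J+\Delta)B^T,\ B(I-\Delta)B^T,\ I\big).$$
This point has the same sum and block structure as $L^\star$. The eigenvalues of $J+\Delta$ are $0$, $\tfrac12$ and $\tfrac{33}{10}$, and $I-\Delta\succeq\tfrac12I$. So $L$ is feasible for every $M\ge7$. Its cost minus that of $L^\star$ is
$$(\lambda_0-\lambda_1)\operatorname{tr}(\Delta B^TB)=-\tfrac{12}5(\lambda_0-\lambda_1)<0,$$
and recovery fails. This agrees with Prop. 1, since the normalized coefficients (2) below the root are proportional to the unbalanced vector $(3,1,1)$.

The normalization appears to be implicit in [1]. It says that the scale-to-scale matrices of that paper have orthonormal columns, which is what makes their products cancel when the certificate [1, (9)] is checked.

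## VII. Conclusions

We have proved the recovery theorem of [1], in its correctly normalized form, from one test vector and one summation by parts. For sufficiently large $M$, condition (5) characterizes the scalar processes that the SDP recovers. Scalar states enter the proof only through P2 and Lem. 1. Any version of that lemma for higher rank would therefore give a recovery theorem for vector-valued states by the same argument.

## References

[1] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, "Tree-Structured Statistical Modeling via Convex Optimization," *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*, pp. 2883–2888, 2011.

[2] C. Delorme and S. Poljak, "Combinatorial Properties and the Complexity of a Max-Cut Approximation," *European Journal of Combinatorics*, vol. 14, no. 4, pp. 313–333, 1993.

[3] W. Ledermann, "On a Problem Concerning Matrices with Variable Diagonal Elements," *Proc. Royal Society of Edinburgh*, vol. 60, no. 1, pp. 1–17, 1940.

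[4] G. Della Riccia and A. Shapiro, "Minimum Rank and Minimum Trace of Covariance Matrices," *Psychometrika*, vol. 47, pp. 443–448, 1982.

[5] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, "Diagonal and Low-Rank Matrix Decompositions, Correlation Matrices, and Ellipsoid Fitting," arXiv:1204.1220, 2012.

[6] F. Ong and M. Lustig, "Beyond Low Rank + Sparse: Multi-scale Low Rank Matrix Decomposition," arXiv:1507.08751, 2015.

[7] J. Saunderson, "Subspace Identification via Convex Optimization," S.M. thesis, Massachusetts Institute of Technology, 2011.
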